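# Staircase Compatibility without Unsupported Nodes: Recognition with and without a Given Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique problem with multiple-choice constraints has a totally unimodular formulation if the parts of its compatibility graph can be ordered in a staircase fashion. Deciding whether such an ordering exists is NP-complete in general. We ask whether the hardness remains for *supported* instances, in which every node has a neighbour in every other part. These are the instances left by the standard preprocessing. We show that a supported instance has a staircase ordering if and only if all its implication classes are acyclic. This yields a recognition algorithm with running time $O(n|E|)$, where $n$ is the size of a largest part, and a product formula for the number of staircase orderings. The criterion extends to supported instances with Monge costs on the edges. In contrast, the problem is NP-complete as soon as a single pair of parts may violate the assumption. We then consider the case where only the graph is given. Deciding whether it has a supported staircase partition is NP-complete, but polynomial for cocomparability graphs. If such a partition exists, an optimal maximum clique for any linear objective can nevertheless be found in polynomial time without knowing the partition.

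**Keywords:** Clique Problem with Multiple-Choice Constraints, Staircase Compatibility, Recognition, Transitive Orientation, Monge Property

**Mathematics Subject Classification:** 90C27 - 90C35 - 05C85 - 68Q25

## 1 Introduction

Many optimization models ask for one decision from each of several lists, subject to pairwise compatibility. In graph terms, we are given a graph $G=(V,E)$ with a partition of $V$ into stable sets $V_1,\dots,V_m$, and we look for a clique that meets every $V_i$. This is the *clique problem with multiple-choice constraints (CPMC)* of Bärmann, Gellermann, Merkert and Schneider [BGMS18]. They showed that if the $V_i$ carry total orders with a property called *staircase compatibility*, then the convex hull of the solutions is described by $x\ge 0$ and

$$\sum_{v\in V_i}x_v=1,\qquad \sum_{u\in V_i:\,u\ge v}x_u\ \le \sum_{w\in V_j:\,w\ge \min N_j(v)}x_w\qquad(i\ne j,\ v\in V_i).\tag{1}$$

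Here $N_j(v)$ is the set of neighbours of $v$ in $V_j$. To write down (1), one has to know the orders. Bärmann, Gemander, Martin and Merkert [BGMM22] proved that deciding their existence is NP-complete. They also gave polynomial algorithms for $m=2$ and for a subcase with arbitrary $m$. Recognition questions are discussed in [Mer17] as well.

System (1) presupposes that every $N_j(v)$ is non-empty. This is a standing assumption in [BGMS18], and a harmless one, since a node violating it lies in no solution and can be deleted. We call such instances *supported* and ask the following question:

*Is staircase compatibility still hard to recognize once the unsupported nodes have been deleted?*

We show that it is not. A supported instance has a staircase ordering unless one class of mutually forced comparisons contains a directed cycle, and this can be tested in time $O(n|E|)$ with $n=\max_i|V_i|$. We also describe and count all staircase orderings, and we extend the criterion to costs on the edges. The assumption cannot be dropped for even one pair of parts, unless P = NP.

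In their conclusion, the authors of [BGMS18] ask whether, or in which cases, the structure can be recognized if the partition is not given either. Under their standing assumption, we prove that this problem is NP-complete. It is polynomial for cocomparability graphs, and these include all staircase instances in which the edges are supported as well. Moreover, optimization remains polynomial even when the partition is unknown.

Our method follows the theory of transitive orientation due to Gallai [Gal67] and Golumbic [Gol80, Chapter 5], from which we take implication classes, modules and the shape of the counting formula. Our selection rule is modelled on the lexicographic method of Hell and Huang [HH95]. The closest earlier result is by Hell and Rafiey [HR09, Corollary 3.5], who proved the same kind of acyclicity criterion for min-max orderings of a single digraph. They also treat parts arranged along a cycle, and their Lemma 2.4 is a counterpart of our Lemma 3.5. They remark that their results extend to several binary relations. For the ordering criterion, such an extension needs an additional hypothesis unless P = NP (see Proposition 4.4), and we show that support is sufficient.

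In constraint programming, support is called arc consistency, and reordering domains was studied in [GC08]. Schlesinger [Sch07] recognized permuted submodular pairwise problems with finite costs; see also [KTZ15, Appendix A]. Cohen, Cooper and Jeavons [CCJ08] obtain total orders from tournament operations after enforcing strong 3-consistency, a step that deletes edges as well as nodes. To our knowledge, none of these works decides the question for supported instances in general.

Section 2 fixes the terminology. Section 3 characterizes the supported instances that have a staircase ordering. Section 4 draws the algorithmic consequences, and Section 5 treats the case of an unknown partition. We close in Section 6 with some open questions.

## 2 Staircase Orderings and Supported Instances

Throughout, $G=(V,E)$ is a finite simple graph with at least one edge. An *instance* $(G,\mathcal V)$ consists of $G$ and a partition $\mathcal V=\{V_1,\dots,V_m\}$ of $V$ into non-empty stable sets, the *parts*. A clique meeting all parts is *feasible*. For $M\subseteq V_i$ and $j\neq i$, we write $N_j(M)=\bigcup_{v\in M}N_j(v)$.

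**Definition 2.1** (Staircase Ordering, [BGMS18])**.** *An* ordering *consists of a total order on each part. It is a* staircase ordering *if, for all $i\ne j$,*

$$N_j(v)\text{ is an interval of }V_j\quad\text{for all }v\in V_i,\tag{S1}$$

$$v_1w_2,\ v_2w_1\in E\ \Rightarrow\ v_1w_1,\ v_2w_2\in E\quad\text{for all }v_1<v_2\text{ in }V_i,\ w_1<w_2\text{ in }V_j.\tag{S2}$$

We say that the two edges on the left of (S2) *cross*. Reversing the orders of all parts preserves both conditions.

**Definition 2.2** (Support)**.** *An instance is* supported *if every node has a neighbour in every other part. It is* edge-supported *if, in addition, the ends of every edge have a common neighbour in each of the remaining parts.*

Equivalently, an instance is supported if all parts are maximal stable sets. We record two simple facts, the first of which is noted in [BGMS18].

**Lemma 2.3.** *In a supported instance, (S2) implies (S1). Moreover, the first nodes of the parts in a staircase ordering form a clique, so $m$ equals the clique number $\omega(G)$.*

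*Proof.* Let $v\in V_i$ be adjacent to $w_1$ and $w_3$, where $w_1<w_2<w_3$, and let $v'\in N_i(w_2)$. If $v'\ne v$, then $v'w_2$ crosses $vw_1$ or $vw_3$, and (S2) gives $vw_2\in E$.

Now let $v$ and $w$ be the first nodes of $V_i$ and $V_j$. If they were not adjacent, an edge from $v$ to $V_j$ would cross an edge from $w$ to $V_i$, contradicting (S2). □

**Example 2.4.** *Let $p$ be an odd prime, and let $V_1,V_2,V_3$ be copies of $\mathbb Z_p$. Join equal elements between $V_1$ and $V_2$ and between $V_2$ and $V_3$, and join $a\in V_3$ to $a+1\in V_1$. This instance is supported, and any two of its parts have a staircase ordering. The whole instance has none, since the shift $a\mapsto a+1$ would have to preserve the order of $V_1$.*

## 3 Structural Properties

In this section, $(G,\mathcal V)$ is a supported instance. We begin by collecting the comparisons that force each other.

**Definition 3.1** (Implication Classes)**.** *An* arc *is an ordered pair $(a,b)$ of distinct nodes of the same part, with* tail *$a$ and* head *$b$. For arcs in different parts, we write $(a,b)\,\Gamma\,(a',b')$ if $aa',bb'\in E$ and at least one of $ab'$ and $ba'$ is not an edge. The equivalence relation generated by $\Gamma$ is denoted by $\sim$, and its classes are the* implication classes. *The class of $(a,b)$ is denoted by $[a,b]$.*

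The relation $\Gamma$ is symmetric. Reversing all arcs of a class $\alpha$ gives a class $\alpha^{-1}$. We regard each class as a digraph and call it *acyclic* if it contains no directed cycle, where cycles of length two count.

**Lemma 3.2.** *An ordering is a staircase ordering if and only if its set of increasing arcs is a union of implication classes.*

*Proof.* Nodes $v_1<v_2$ and $w_1<w_2$ violate (S2) exactly if $(v_1,v_2)\,\Gamma\,(w_2,w_1)$. The claim now follows from Lemma 2.3. □

The task is therefore to select one class from each pair $\{\alpha,\alpha^{-1}\}$ without creating a directed triangle. The next definition isolates the triangles that are at risk.

**Definition 3.3** (Modules and Free Triangles)**.** *A set $M\subseteq V_i$ is a* module *if $(a,c)\sim(b,c)$ for all $a,b\in M$ and $c\in V_i\setminus M$. Three distinct nodes of a part form a* free triangle *if, at each of them, the arcs to the other two lie in different classes. A class is* loose *if it contains an arc between two nodes of a free triangle.*

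Singletons and whole parts are modules. The definitions immediately give:

$$\text{A module containing two nodes of a free triangle contains the third.}\tag{2}$$

**Lemma 3.4.** *Let $M$ and $X$ be modules in $V_i$.*

1. *For $j\ne i$, the set $N_j(M)$ is a module. In particular, so is $N_j(v)$ for every $v\in V_i$.*
2. *The set $X\cap M$ is a module. If $M\not\subseteq X$, then $X\setminus M$ is a module.*

*Proof.* For the first claim, let $a',b'\in N_j(M)$ and $c'\in V_j\setminus N_j(M)$. Choose neighbours $a,b\in M$ of $a',b'$, respectively. By support, $c'$ has a neighbour $c\in V_i$. Then $c\notin M$ and $ac',bc'\notin E$, so
$$(a',c')\,\Gamma\,(a,c)\sim(b,c)\,\Gamma\,(b',c').$$

The claim on $X\cap M$ is immediate. For $X\setminus M$, it suffices to consider $a,b\in X\setminus M$ and $c\in X\cap M$. With $d\in M\setminus X$, we get $(a,c)\sim(a,d)\sim(b,d)\sim(b,c)$. □

In particular, every arc $(a,b)$ lies in a unique smallest module, which we denote by $\langle a,b\rangle$. We show next that a free triangle can be moved along the class of any of its arcs.

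**Lemma 3.5.** *Let $\{a,b,c\}\subseteq V_i$ be a free triangle.*

1. *If $(a,b)\,\Gamma\,(a',b')$ with $a',b'\in V_j$, then no two of $a,b,c$ have a common neighbour in $V_j$.*
2. *If $(a,b)\sim(a',b')$, then there is a free triangle $\{a',b',c'\}$ with $(a,c)\sim(a',c')$ and $(b,c)\sim(b',c')$.*

*Proof.* For the first claim, we may assume $ab'\notin E$ by symmetry. The module $N_i(b')$ contains $b$ but not $a$, so it does not contain $c$ by (2). Suppose that $z\in V_j$ is adjacent to two of $a,b,c$. By (2), it is adjacent to all three. Then $(a,b)\,\Gamma\,(z,b')\,\Gamma\,(c,b)$, so the triangle is not free at $b$, a contradiction.

For the second claim, it suffices by induction to treat a single step $(a,b)\,\Gamma\,(a',b')$. Choose any $c'\in N_j(c)$. By the first claim, $aa',bb',cc'$ form an induced matching. Hence each of the six arcs on $\{a,b,c\}$ is in relation $\Gamma$ with its counterpart on $\{a',b',c'\}$, and the latter triangle is free as well. □

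Thus every arc of a loose class lies in a free triangle. The following lemma is the key step.

**Lemma 3.6.** *If a class $\alpha$ is loose and acyclic, then no node is both a head and a tail of arcs of $\alpha$.*

*Proof.* We first prove an auxiliary statement. Let $(v,w)\in\alpha$ lie in $V_i$, let $(v,w)\,\Gamma\,(v',w')$ with $v',w'\in V_j$, and put $X=\langle v,w\rangle$. Then

$$\text{for each }z\in V_j,\text{ the set }N_i(z)\text{ is contained in }X\text{ or disjoint from }X.\tag{3}$$

Indeed, let $\{v,w,c\}$ be a free triangle. It lies in $X$ by (2). Suppose that $M=N_i(z)$ meets $X$ and is not contained in it. By Lemma 3.5, $M$ does not contain both $v$ and $w$. So by Lemma 3.4, $X\cap M$ and $X\setminus M$ are modules properly contained in $X$. One of them contains two nodes of the triangle, and hence all three. This contradicts the minimality of $X$ and proves (3).

Now suppose that $\alpha$ contains arcs $(u,v)$ and $(v,w)$. We distinguish two cases.

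*Case 1: such arcs exist with $u\notin\langle v,w\rangle$.* Call an arc $(v,w)\in\alpha$ *entered* if there is $u\notin\langle v,w\rangle$ with $(u,v)\in\alpha$. We show that this property is passed on along $\Gamma$.

Let $(v,w)$ be entered from $u$, and let $(v',w')$, $V_j$ and $X$ be as above. Choose $u'\in N_j(u)$. By (3), $u'$ has no neighbour in $X$. In particular $vu'\notin E$, so $(u,v)\,\Gamma\,(u',v')$ and $(u',v')\in\alpha$. The module $N_j(X)$ contains $v'$ and $w'$ but not $u'$, so $u'\notin\langle v',w'\rangle$. Thus $(v',w')$ is entered.

It follows that every arc of $\alpha$ has a predecessor in $\alpha$. This yields a directed cycle, a contradiction.

*Case 2: all such arcs satisfy $u\in\langle v,w\rangle$.* We show that having a successor in $\alpha$ is passed on along $\Gamma$.

Let $(u,v),(v,w)\in\alpha$ lie in $V_i$, and let $(u,v)\,\Gamma\,(u',v')$ with $u',v'\in V_j$. If $wv'\in E$, then the module $N_i(v')$ contains $\langle v,w\rangle$ and hence $u$. Then $v'$ is a common neighbour of $u$ and $v$, which Lemma 3.5 excludes. So $wv'\notin E$, and any $w'\in N_j(w)$ satisfies $(v,w)\,\Gamma\,(v',w')$. Thus $(u',v')$ has the successor $(v',w')$ in $\alpha$.

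It follows that every arc of $\alpha$ has a successor in $\alpha$, which again yields a directed cycle. □

We can now prove the characterization.

**Theorem 3.7.** *A supported instance has a staircase ordering if and only if all its implication classes are acyclic.*

*In that case, one is obtained as follows. Number the nodes arbitrarily. From each pair $\{\alpha,\alpha^{-1}\}$, select one class in which the lowest-numbered incident node occurs as a tail. The selected arcs are the increasing arcs of a staircase ordering.*

*Proof.* In a staircase ordering, each class consists only of increasing or only of decreasing arcs by Lemma 3.2, so it is acyclic.

Conversely, let all classes be acyclic. Then $\alpha\ne\alpha^{-1}$ for all $\alpha$, and the selected arcs form a tournament on each part. By Lemma 3.2, it remains to exclude a directed triangle $(a,b),(b,c),(c,a)$ of selected arcs.

Such a triangle is free, because at each of its nodes one leaving arc is selected and the other is not. Let $v$ be the lowest-numbered node incident with any of the classes $[a,b],[b,c],[c,a]$. By Lemma 3.5, there is a directed triangle through $v$ whose arcs lie in the same three classes. So $v$ is a head in one of these classes, say in $\alpha$. As $v$ is the lowest-numbered node incident with $\alpha$, it is also a tail in $\alpha$ by the selection rule. This contradicts Lemma 3.6. □

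**Example 3.8.** *In Example 2.4, the classes are the sets of arcs $(a,a+d)$ for fixed $d\neq0$, and their shortest directed cycles have length $p$. Hence it is not enough to exclude cycles of bounded length. In particular, the condition $\alpha\ne\alpha^{-1}$, which characterizes comparability graphs in Gallai's setting, is not sufficient here.*

The same lemmas describe all staircase orderings. Let $\operatorname{tail}(\alpha)$ be the set of tails of $\alpha$. We define a multigraph $H$ whose vertices are the distinct sets $\operatorname{tail}(\alpha)$ with $\alpha$ loose. For each pair $\{\alpha,\alpha^{-1}\}$ of loose classes, $H$ has one edge between $\operatorname{tail}(\alpha)$ and $\operatorname{tail}(\alpha^{-1})$.

**Theorem 3.9.** *Let a supported instance have a staircase ordering. Then $H$ is a disjoint union of simple complete graphs, say on $k_1,\dots,k_s$ vertices. If $r$ is the number of pairs $\{\alpha,\alpha^{-1}\}$ that are not loose, then the number of staircase orderings is*
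$$2^r\prod_{t=1}^s k_t!\,.$$

*Proof.* By Lemma 3.6, $H$ has no loops. If $\{a,b,c\}$ is a free triangle, then $\operatorname{tail}([a,b])=\operatorname{tail}([a,c])$ by Lemma 3.5, and likewise at $b$ and $c$. Thus the classes of a free triangle form a triangle of $H$.

Conversely, consider two different edges of $H$ with a common end, given by loose classes $\alpha\ne\beta$ with $\operatorname{tail}(\alpha)=\operatorname{tail}(\beta)$. Choose $(a,b)\in\alpha$ and $(a,c)\in\beta$ with the same tail. If $(b,a)\sim(b,c)$, then $(c,b)\in\alpha$, so $c\in\operatorname{tail}(\beta)$. But $c$ is also a head in $\beta$, contradicting Lemma 3.6. Symmetrically, $(c,a)\not\sim(c,b)$. Hence $\{a,b,c\}$ is free, and the two edges lie in a triangle of $H$.

It follows that $H$ has no parallel edges, that its components are complete, and that each of its triangles comes from a free triangle.

Now select one class from each pair $\{\alpha,\alpha^{-1}\}$. For a selected loose class $\alpha$, direct its edge of $H$ away from $\operatorname{tail}(\alpha)$. Any directed triangle of selected arcs is free. So the selection is a staircase ordering if and only if $H$ receives no directed triangle. This amounts to a total order on each component of $H$, while the other $r$ choices are unrestricted. □

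## 4 Recognition for a Given Partition

We now turn Theorem 3.7 into an algorithm and examine how far it extends. Recall that $n=\max_i|V_i|$.

**Theorem 4.1.** *For a supported instance, one can find a staircase ordering, or an implication class containing a directed cycle, in time $O(n|E|)$. The number of staircase orderings can be computed in polynomial time.*

*Proof.* We build an auxiliary graph. Its vertices are the arcs and the ordered pairs $(a,b')$ of non-adjacent nodes from different parts. For $a\in V_i$ and $b'\in V_j$, we join $(a,b')$ to the arcs $(a,b)$ with $b\in N_i(b')$ and to the arcs $(a',b')$ with $a'\in N_j(a)$.

By support, neighbours of both kinds exist. Each of the first kind is in relation $\Gamma$ with each of the second kind, and every $\Gamma$-related pair of arcs arises in this way. So two arcs lie in the same component exactly if they lie in the same implication class.

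There are at most $n|V|\le 2n|E|$ arcs. Every auxiliary edge is determined by an edge of $G$, a third node in the part of one of its ends, and its kind. Thus the auxiliary graph has size $O(n|E|)$. It can be built in this time, because $|V_i||V_j|$ is at most $n$ times the number of edges between $V_i$ and $V_j$. Computing the components, testing each class for a directed cycle and applying the selection rule take linear time in its size.

For counting, we enumerate the free triangles and apply Theorem 3.9. □

Deleting an unsupported node changes no feasible clique, and staircase orderings restrict to the remaining nodes. Hence the general NP-completeness result is no obstacle to using the formulation (1).

**Corollary 4.2.** *Let $(G,\mathcal V)$ be an instance, supported or not, that has a staircase ordering. Without knowing the ordering, one can in polynomial time either detect that there is no feasible clique, or compute a supported instance with the same feasible cliques together with a staircase ordering of it.*

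*Proof.* Delete unsupported nodes until a part becomes empty or the instance is supported. In the latter case, apply Theorem 4.1. □

Next, let the edges carry rational costs $f$, and put $f(vw)=+\infty$ for non-adjacent nodes of different parts. An ordering is a *Monge ordering* if
$$f(v_1w_1)+f(v_2w_2)\le f(v_1w_2)+f(v_2w_1)$$
for all $v_1<v_2$ and $w_1<w_2$ in different parts. In other words, all pairwise cost functions are submodular. For zero costs on the edges this is (S2), and for complete multipartite $G$ it is the setting of [Sch07].

**Theorem 4.3.** *For a supported instance with edge costs $f$, redefine $(a,b)\,\Gamma\,(a',b')$ to mean $f(aa')+f(bb')<f(ab')+f(ba')$. Then Theorems 3.7 and 3.9 hold for Monge orderings. In particular, Monge orderings of supported instances can be found and counted in polynomial time.*

*Proof.* The new relation contains the old one, and Lemma 3.2 holds for Monge orderings by the same argument. The proof of Lemma 3.4 uses only steps of the old kind and remains valid. In an additional step $(a,b)\,\Gamma\,(a',b')$, all four pairs $aa',ab',ba',bb'$ are edges. We show that no such step starts at an arc of a free triangle $\{a,b,c\}$.

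Suppose otherwise. By (2), $c$ is adjacent to $a'$ and $b'$. For $x\in\{a,b,c\}$, put $\delta(x)=f(xa')-f(xb')$. Then $(x,y)\,\Gamma\,(a',b')$ holds exactly if $\delta(x)<\delta(y)$. From $\delta(a)<\delta(b)$ we get $\delta(a)<\delta(c)$ or $\delta(c)<\delta(b)$. So $(a,c)\sim(a,b)$ or $(c,b)\sim(a,b)$, and the triangle is not free, a contradiction.

Hence all steps considered in Lemmas 3.5 and 3.6 are of the old kind, and the remaining proofs of Section 3 apply unchanged. The relation $\Gamma$ can be listed by inspecting all pairs of edges. □

Finally, we sharpen the hardness result of [BGMM22] to show that support is needed for every pair of parts.

**Proposition 4.4.** *Deciding whether an instance has a staircase ordering is NP-complete, even if only one of the graphs $G[V_i\cup V_j]$ has isolated nodes.*

*Proof.* Membership in NP is clear. We reduce from the NP-complete problem Betweenness [Opa79]. Given a set $A$ and triples $(p_t,q_t,r_t)$ of distinct elements, $t=1,\dots,s$, it asks for a total order of $A$ with each $q_t$ between $p_t$ and $r_t$.

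Let $A^+=A\cup\{-\infty,+\infty\}$. The parts are copies $Y_1,\dots,Y_s$ of $A^+$ and
$$X=\{1,\dots,s\}\times A^+,\qquad Z=\{z_{t1},z_{t2},z_{t3}: t\le s\},\qquad W=\{w_{t1},w_{t2}: t\le s\}.$$
The edges are as follows.

- Between $Y_t$ and $Y_{t+1}$, equal elements are joined.
- The only neighbour of $(t',a)\in X$ in $Y_t$ is $a$ if $t'=t$, is $-\infty$ if $t'<t$, and is $+\infty$ if $t'>t$.
- The nodes $(t,p_t),(t,q_t),(t,r_t)$ are matched to $z_{t1},z_{t2},z_{t3}$, respectively.
- Between $Z$ and $W$, we have the paths $z_{t1}w_{t1}z_{t2}w_{t2}z_{t3}$.
- All other pairs of parts are completely joined.

Only $G[X\cup Z]$ has isolated nodes.

Given a solution of Betweenness, extend it by $\pm\infty$ to all $Y_t$, and order $X$ lexicographically. Order $Z$ as prescribed by the matching, and order $W$ along the paths accordingly. Outside the completely joined pairs, no two edges cross and all neighbourhoods are intervals. So this is a staircase ordering.

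Conversely, consider a staircase ordering. By (S2), induced matchings preserve the order. So all $Y_t$ induce the same order on $A$, and $z_{t1},z_{t2},z_{t3}$ are ordered like $p_t,q_t,r_t$. Since $(z_{t1},z_{t2})\,\Gamma\,(w_{t1},w_{t2})\,\Gamma\,(z_{t2},z_{t3})$, condition (S2) places $z_{t2}$ between $z_{t1}$ and $z_{t3}$. □

The converse direction used only (S2), so the hardness also holds if (S1) is not required.

## 5 Recognition without a Given Partition

From now on, only $G$ is given. We call $\mathcal V$ a *staircase partition* of $G$ if $(G,\mathcal V)$ is supported and has a staircase ordering. Without the support condition, the partition into singletons would always qualify. By Lemma 2.3, every staircase partition has $\omega(G)$ parts, and its feasible cliques are the maximum cliques of $G$.

### 5.1 Hardness in General

**Theorem 5.1.** *Deciding whether a graph has a staircase partition is NP-complete. This holds even for graphs in which every staircase partition has parts of size at most three.*

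*Proof.* Membership in NP is clear. We reduce from 3-SAT with three distinct variables per clause.

*Construction.* The variables and clauses are called *groups*. The set $S_g$ of *states* of a group $g$ consists of the two truth values if $g$ is a variable, and of the seven satisfying assignments if $g$ is a clause. A variable $p$ is *linked* with each clause $C$ containing it. In this case, every state $s$ of $p$ or of $C$ gives $p$ a value $s(p)$.

For each group $g$, we create node sets $B_g=\{b_{gs}:s\in S_g\}$ and $T_g=\{t_{gs}:s\in S_g\}$, a *selector* $x_g$, and a set $F_g$ of $|S_g|-1$ *fillers*. Let $B=\bigcup_gB_g$ and $T=\bigcup_gT_g$. Let $\mathcal X$ consist of $B$, $T$ and all sets $B_g\cup\{x_g\}$ and $T_g\cup\{x_g\}$. For each $X\in\mathcal X$, we add two nodes $r_X$ and $\bar r_X$.

All pairs of nodes are adjacent, except for the following:

1. two nodes from different sets among $B_g$, $F_g\cup\{x_g\}$ and $T_g$, for the same $g$;
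2. for linked groups $g,h$, the pair $x_gx_h$ and all pairs in $B_g\times T_h$ and $B_h\times T_g$;
3. for a variable $p$ of a clause $C$ and $s\in S_C$, the pair $x_pt_{Cs}$ if $s(p)=0$, and the pair $x_pb_{Cs}$ if $s(p)=1$;
4. for a variable $p$ of a clause $C$ and $s\in S_p$, the pair $x_Cb_{ps}$ if $s(p)=0$, and the pair $x_Ct_{ps}$ if $s(p)=1$;
5. the pair $r_X\bar r_X$ and all pairs $r_Xv$ with $v\in X$, for $X\in\mathcal X$.

Any choice of states $\sigma(g)\in S_g$ yields a partition into $|B|+|\mathcal X|$ stable sets. It consists of the pairs $\{r_X,\bar r_X\}$ and of triples $b_{gs}<y_{gs}<t_{gs}$, where $y_{gs}$ is $x_g$ for $s=\sigma(g)$ and a filler of $g$ otherwise. Since $B$ and the nodes $\bar r_X$ form a clique, we have $\omega(G)=|B|+|\mathcal X|$.

*From an assignment to a partition.* Let $\sigma$ come from a satisfying assignment. We check support and (S2) for each pair of parts.

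Two triples of the same group are joined by an order-preserving perfect matching. Triples of different, unlinked groups are completely joined. For a triple of a variable (rows) and a triple of a clause containing it (columns), the adjacency matrix has one of the forms

$$\begin{pmatrix}1&*&0\\ *&1&*\\0&*&1\end{pmatrix},\qquad\begin{pmatrix}1&0&0\\1&0&0\\0&1&1\end{pmatrix},\qquad\begin{pmatrix}1&1&0\\0&0&1\\0&0&1\end{pmatrix}.\tag{4}$$

The first occurs if one of the middle nodes is a filler. The other two occur if both are selectors and the variable has the value $0$ or $1$, respectively. All three have no zero row or column and satisfy (S2), whatever the entries $*$ are.

If $X$ is $B$ or $B_g\cup\{x_g\}$, then it meets every triple in a proper, possibly empty initial segment, and we put $\bar r_X<r_X$. The other sets in $\mathcal X$ meet every triple in a proper final segment, and we put $r_X<\bar r_X$. This gives support and (S2) between pairs and triples. Different pairs $\{r_X,\bar r_X\}$ are completely joined. So we have a staircase partition.

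*From a partition to an assignment.* Consider any staircase partition with a staircase ordering. Parts are maximal stable sets, and the only non-neighbour of $\bar r_X$ is $r_X$. So each $\{r_X,\bar r_X\}$ is a part. We call the other parts *ordinary*. By Lemma 2.3, there are exactly $|B|$ of them. As $B$ and $T$ are cliques of this size, each ordinary part contains exactly one node of each.

Suppose that $\bar r_X<r_X$, and let $w_1<w_2$ lie in an ordinary part with $w_1\notin X$. Then the edges $\bar r_Xw_2$ and $r_Xw_1$ cross, so $r_Xw_2\in E$ and $w_2\notin X$. Hence $X$ meets every ordinary part in an initial segment. Likewise, if $r_X<\bar r_X$, then $X$ meets every ordinary part in a final segment.

After reversing all orders if necessary, $B$ is of the initial type. Then $T$ is of the final type, so each ordinary part begins in $B$ and ends in $T$. Looking at a part that begins in $B_g$, we see that $B_g\cup\{x_g\}$ is of the initial type. Similarly, $T_g\cup\{x_g\}$ is of the final type.

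Consequently, the part $P_g$ containing $x_g$ begins with a node $b_g\in B_g$ and ends with a node $t_g\in T_g$. In particular, it contains no other selector. It contains no filler either, since fillers are adjacent to all selectors. Thus $P_g=\{b_g,x_g,t_g\}$. The fillers form a clique, so all other parts have at most three nodes, too.

Define $\sigma(g)$ by $b_g=b_{g\sigma(g)}$. Let $p$ be a variable of a clause $C$, and suppose that $\sigma(p)$ and $\sigma(C)$ give $p$ different values.

- If $\sigma(p)$ gives $1$ and $\sigma(C)$ gives $0$, then $b_px_C$ and $x_pb_C$ are crossing edges.
- If $\sigma(p)$ gives $0$ and $\sigma(C)$ gives $1$, then neither of these pairs is an edge. As $x_px_C\notin E$, support forces the crossing edges $x_pt_C$ and $t_px_C$.

In both cases, (S2) yields $x_px_C\in E$, a contradiction. So the states agree and define a satisfying assignment. □

### 5.2 Cocomparability Graphs

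A graph is a *cocomparability graph* if its pairs of distinct non-adjacent nodes are the comparable pairs of a partial order. This property can be tested, and the order found, in polynomial time [Gol80]. The next theorem shows that on edge-supported instances, staircase compatibility is a property of the graph alone. Its second part is close in spirit to the lattice characterization of cocomparability graphs in [DHC16].

**Theorem 5.2.**

1. *Every supported partition of a cocomparability graph is a staircase partition. For such graphs, the existence of a staircase partition can be decided in polynomial time.*
2. *An edge-supported instance has a staircase ordering if and only if $G$ is a cocomparability graph. In that case, every partition of $V$ into $\omega(G)$ stable sets is an edge-supported staircase partition.*
3. *Whether a graph has an edge-supported staircase partition can be decided in polynomial time.*

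*Proof.* For the first claim, let $\prec$ be the partial order. Stable sets are chains, and we order the parts by $\prec$. Let $v_1w_2$ and $v_2w_1$ be crossing edges. If $v_1\prec w_1$, then $v_1\prec w_2$, and if $w_1\prec v_1$, then $w_1\prec v_2$. Both are impossible, so $v_1w_1\in E$. Symmetrically, $v_2w_2\in E$.

The supported partitions are the partitions into maximal chains. These correspond to the bijections from the non-maximal to the non-minimal elements that map each element to one covering it. Finding such a bijection is a bipartite matching problem.

For the second claim, let an edge-supported instance have a staircase ordering. Consider a non-empty clique $Q$ that misses $V_k$. The sets $N_k(v)$, $v\in Q$, are non-empty, pairwise intersecting intervals, so they have a common node. Hence every clique extends to a feasible one.

We write feasible cliques as vectors $K=(K_1,\dots,K_m)$. By (S2), they are closed under componentwise minimum and maximum. For $u\in V_i$ and $w\in V$, define $u\prec w$ if every feasible clique $K$ containing $w$ has $K_i>u$. Since every clique extends, this relation is irreflexive and relates no adjacent nodes.

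To see that it is transitive, let $u\prec v\prec w$ with $u\in V_i$ and $v\in V_j$. Let $K\ni w$ and $L\ni v$ be feasible. Then $K_j>v$, so $\min(K,L)$ contains $v$. Therefore $K_i\ge\min(K,L)_i>u$, and $u\prec w$.

If distinct nodes $u\in V_i$ and $w\in V_j$ are incomparable, there are feasible cliques $K\ni w$ and $L\ni u$ with $K_i\le u$ and $L_j\le w$. Then $\max(K,L)$ contains both nodes, so they are adjacent. Thus $G$ is a cocomparability graph. The converse follows from the first claim.

As every node and every edge lies in a clique of size $m=\omega(G)$, any partition into $m$ stable sets is edge-supported. It is then a staircase partition by the first claim.

For the third claim, we test whether $G$ is a cocomparability graph. If so, we compute a partition into $\omega(G)$ chains by bipartite matching (Dilworth's theorem) and test whether it is edge-supported. By the second claim, this decides the question. □

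### 5.3 Optimization without the Partition

Graphs with a staircase partition need not be perfect. In fact, every graph is an induced subgraph of one. To see this, make each node the middle of a triple. Join two triples completely if their middle nodes are adjacent, and by the second matrix in (4) otherwise. Still, the semidefinite approach to perfect graphs solves CPMC on these graphs, despite Theorem 5.1.

**Theorem 5.3.** *Given a graph $G$ that has a staircase partition and weights $c\in\mathbb Z^V$, one can find in polynomial time a clique of maximum weight among those of size $\omega(G)$. Neither the partition nor the ordering is part of the input.*

*Proof.* Write $x(S)=\sum_{v\in S}x_v$, and let $P$ be the polytope of all $x\ge0$ with $x(S)\le1$ for every stable set $S$ of $G$. We use the following result [GLS88, Section 9.3]. For weights $d\in\mathbb Z_{\ge0}^V$, the weighted Lovász number $\vartheta(d)$ of the complement of $G$ satisfies
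$$\max\{d(K):K\text{ a clique of }G\}\le\vartheta(d)\le\max\{d^\top x:x\in P\},\tag{5}$$
and it can be approximated to within $1/3$ in time polynomial in the encoding length of $G$ and $d$.

For the analysis, fix a staircase partition with $m$ parts and a staircase ordering. Then $x(V)\le m$ on $P$. Let $x\in P$ satisfy $x(V)=m$, so that $x(V_i)=1$ for all $i$. For $v\in V_i$ and $j\ne i$, the set
$$\{u\in V_i:u\ge v\}\cup\{w\in V_j:w<\min N_j(v)\}$$
is stable by (S2). Hence $x$ satisfies (1). By [BGMS18, Proposition 3.2 and Theorem 3.4], the non-negative solutions of (1) are the convex combinations of feasible cliques. So every vertex of $P$ with $x(V)=m$ is a feasible clique.

Let $V=\{1,\dots,\nu\}$, and put
$$c'_v=2^\nu c_v+2^{v-1},\qquad M=2^\nu\,\nu!\,(\|c'\|_1+1),\qquad d_v=M+c'_v.$$
By Cramer's rule, every other vertex $x$ of $P$ has $x(V)\le m-1/\nu!$. For such a vertex,
$$d^\top x\le Mm-M/\nu!+\|c'\|_1<Mm-\|c'\|_1.$$
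Feasible cliques exist by Lemma 2.3, and each has $d$-weight at least $Mm-\|c'\|_1$. Therefore the maximum over $P$ is attained at a feasible clique $K$, and equality holds throughout (5).

Thus $\vartheta(d)=d(K)$ is an integer, which we obtain by rounding. Since $\sum_v2^{v-1}<2^\nu$, the clique $K$ is optimal for $c$ among the feasible cliques. Finally, $d(K)\equiv\sum_{v\in K}2^{v-1}\pmod{2^\nu}$, so $K$ can be read off from the last $\nu$ binary digits of $\vartheta(d)$. □

## 6 Conclusion

For a given partition, the hardness of recognizing staircase compatibility is due to unsupported nodes alone. Once they are deleted, a directed cycle within one implication class is the only obstruction. The orderings can then be found and counted in polynomial time, also in the presence of edge costs.

For an unknown partition, one more level of consistency is needed. Finding a supported staircase partition is NP-hard, whereas an edge-supported one can be found in polynomial time. In both cases, optimizing over the feasible cliques does not require the partition.

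Several questions remain. The reduction in Theorem 5.1 uses an unbounded number of parts, and we do not know the complexity for fixed $m\ge3$. It would also be interesting to reduce the running time in Theorem 4.1 to linear, and to replace the semidefinite program in Theorem 5.3 by a combinatorial algorithm.

## References

[BGMM22] A. Bärmann, P. Gemander, A. Martin, and M. Merkert. On recognizing staircase compatibility. *Journal of Optimization Theory and Applications*, 195, 2022.

[BGMS18] A. Bärmann, T. Gellermann, M. Merkert, and O. Schneider. Staircase compatibility and its applications in scheduling and piecewise linearization. *Discrete Optimization*, 29:111–132, 2018.

[CCJ08] D. A. Cohen, M. C. Cooper, and P. G. Jeavons. Generalising submodularity and Horn clauses: Tractable optimization problems defined by tournament pair multimorphisms. *Theoretical Computer Science*, 401:36–51, 2008.

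[DHC16] J. Dusart, M. Habib, and D. G. Corneil. Maximal cliques structure for cocomparability graphs and applications. arXiv:1611.02002, 2016.

[Gal67] T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:25–66, 1967.

[GC08] M. J. Green and D. A. Cohen. Domain permutation reduction for constraint satisfaction problems. *Artificial Intelligence*, 172:1094–1118, 2008.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Gol80] M. C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[HH95] P. Hell and J. Huang. Lexicographic orientation and representation algorithms for comparability graphs, proper circular arc graphs, and proper interval graphs. *Journal of Graph Theory*, 20:361–374, 1995.

[HR09] P. Hell and A. Rafiey. Duality for min-max orderings and dichotomy for min cost homomorphisms. arXiv:0907.3016, 2009.

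[KTZ15] V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 44(1):1–36, 2015.

[Mer17] M. Merkert. *Solving Mixed-Integer Linear and Nonlinear Network Optimization Problems by Local Reformulations and Relaxations*. Doctoral thesis, Friedrich-Alexander-Universität Erlangen-Nürnberg, 2017.

[Opa79] J. Opatrny. Total ordering problem. *SIAM Journal on Computing*, 8(1):111–114, 1979.

[Sch07] D. Schlesinger. Exact solution of permuted submodular MinSum problems. In *Energy Minimization Methods in Computer Vision and Pattern Recognition*, LNCS 4679, pages 28–38. Springer, 2007.
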